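# A Randomized Roberts Theorem for Pareto-Optimal Multi-Agent Convex Optimization, and Its Cost in Byzantine Resilience

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study multi-agent optimization in which agents that are not faulty may still misreport their costs for their own benefit. The costs are smooth and strongly convex on $\mathbb R^d$, with bounded Hessians. For $d\ge2$, we characterize all measurable randomized rules that payments can make truthful in expectation and whose output always minimizes some convex combination of the reported costs. In every such rule, the convex coefficients follow one generalized probability law that does not depend on the reports. With $n\le d+1$ agents this law is an ordinary lottery. For every $n\ge d+2$ it can have negative mass.**

**Consequently, for each such rule, some set of $b$ Byzantine agents can take over the output with probability at least $b/n$, even when the good agents have identical costs. If the rule estimates a mean as accurately as $k$ samples do, one faulty agent can do so with probability at least $k/n$. The first bound is tight, and so is the second for integer $k$. For $d=1$ and $n>3b$, in contrast, the trimmed-gradient rule of Su and Vaidya is both truthful and resilient.**

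## I. Introduction

In multi-agent optimization, $n$ agents with private convex costs $f_1,\dots,f_n$ must choose a common decision. Minimizing a fixed weighted sum of the costs is unsafe, because any agent with positive weight can move the minimizer at will. Su and Vaidya [1] therefore let the weights depend on the execution. For scalar decisions, they showed that the weights can vanish on the Byzantine agents while remaining large on many good agents. They left general dimension open.

A fixed weighted sum has one advantage. With Vickrey–Clarke–Groves payments, no agent gains by misreporting its cost. This matters in applications such as resource allocation, where an agent that is not faulty still has interests of its own. The model of [1] assumes that good agents report honestly. We ask what structure the convex coefficients must have if honesty is also to be in their interest.

For deterministic choice among finitely many alternatives, Roberts' theorem [2] answers the corresponding question. Randomized rules that are truthful in expectation form a larger class, since the whole law of the coefficients could respond to the reports. We characterize this class under two hypotheses: the rule is measurable, and it is *valid*, meaning that its output minimizes some convex combination of the reported costs. Throughout, costs are smooth and strongly convex on $\mathbb R^d$ with bounded Hessians. Our results are as follows.

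- For $d\ge2$, the measurable, valid, truthful rules correspond one-to-one to the Schwartz distributions of mass one on the simplex of coefficients that satisfy an explicit positivity condition (Theorem 3). We assume neither continuity nor symmetry of the rule, and we do not restrict the payments.
- If $d\ge2$ and $n\le d+1$, each such rule amounts to drawing the coefficients before reading the reports. This is false for every $n\ge d+2$ (Corollary 1).
- For $d\ge2$, we bound the Byzantine resilience of these rules in terms of their statistical accuracy. Delegating the decision to a random committee comes within a factor of two of the bound. It meets the bound when there is one fault or one committee member (Corollary 2).
- None of these restrictions is forced in one dimension, where the aggregation rule of [1] can be made truthful without weakening its guarantee (Theorem 1).

## II. Related Work

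**Byzantine-resilient optimization:** Scalar costs are treated in [1], [3]. In higher dimension, the algorithm of [4] converges to a region that contains the desired minimizer. If incentives are ignored and $n>(d+1)b$, there is a point that remains Pareto optimal after any $b$ costs are deleted. This follows from Helly's theorem and a fixed-point argument; compare Mizera's centerpoint theorem [5]. The manipulability of the geometric median is studied in [6], and payments that discourage gradient manipulation are proposed in [7].

**Truthful mechanisms:** Roberts [2] showed that a deterministic truthful rule with unrestricted valuations, onto a finite set of at least three alternatives, maximizes a weighted sum plus a fixed offset. Mishra and Sen [8] treat neutral rules on interval domains. Carbajal, McLennan and Tourky [9] treat domains such as all continuous functions on a compact space. These results concern deterministic rules.

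Without payments, Gibbard [10] proved a random dictatorship theorem. Dutta, Peters and Sen [11] proved one for convex preferences in two or more dimensions, which is the closest analogue of Corollary 1(a). Dobzinski and Dughmi [12] showed that, under computational constraints, truthfulness in expectation can be more powerful than randomizing over deterministic truthful rules. We know of no earlier characterization for general convex costs that allows both randomization and payments.

**Techniques:** The description of truthfulness through concave value functions and symmetric derivatives is standard [13], [14]. We show that it leads to the ultrahyperbolic equations that John [15] used to describe the range of the X-ray transform. Our moment argument in Proposition 1 is modeled on the range theorems for Radon transforms [16].

## III. Problem Formulation

### A. Agent Model

Let $\mathcal B$ be the space of real $C^\infty$ functions on $\mathbb R^d$ with bounded Hessian, normed by
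$$\|e\|=|e(0)|+|\nabla e(0)|+\sup_x\|\nabla^2e(x)\|.$$
Let $\mathcal D\subset\mathcal B$ be the open convex cone of strongly convex functions. No common bound on the curvatures is imposed. The minimizer of $h\in\mathcal D$ is denoted $x(h)$.

A *profile* is a tuple $f=(f_1,\dots,f_n)\in\mathcal D^n$, where $n\ge2$. Let $\Lambda=\{w\in\mathbb R^n:\sum_jw_j=1\}$ and $\Delta=\{w\in\Lambda:w\ge0\}$. We write $f_w=\sum_jw_jf_j$.

A *rule* assigns to each reported profile $f$ a compactly supported probability measure $\mu(f)$ on $\mathbb R^d$, the law of the decision. For continuous $\varphi$, put
$$M_\varphi(f)=\int\varphi\,d\mu(f).$$

**Definition 1.** *A rule is:*

1. *measurable if each $M_\varphi$ is Borel on $(E\cap\mathcal D)^n$ for every finite-dimensional subspace $E\subset\mathcal B$;*
2. *valid if each $\mu(f)$ is supported on the Pareto set*
$$\{x(f_w):w\in\Delta\}=\{x:0\in\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_n(x)\}\};$$
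3. *truthful if there are expected payments $\pi_j:\mathcal D^n\to\mathbb R$ such that, for all $j$, $f$ and $\tilde f_j\in\mathcal D$,*
$$M_{f_j}(f)+\pi_j(f)\le M_{f_j}(\tilde f_j,f_{-j})+\pi_j(\tilde f_j,f_{-j}).\tag{1}$$

In a distributed protocol, an agent can always run its program on a false cost. So if following the protocol is an ex post equilibrium, the law of the agreed output is a truthful rule. Our necessary conditions therefore do not depend on the network or on whether a coordinator exists.

### B. Fault Model

An unknown set $\mathcal A$ of at most $b$ agents is Byzantine, where $1\le b<n$. These agents ignore payments and submit arbitrary reports in $\mathcal D$. The other agents are *good*.

Following [1], coefficients $\alpha\in\Delta$ are *$(\beta,\gamma)$-admissible* if they vanish on $\mathcal A$ and at least $\gamma$ of them are at least $\beta$. The goal is to output $x(f_\alpha)$ for an admissible $\alpha$. Validity is the weakest form of this goal when $\mathcal A=\emptyset$.

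### C. The Scalar Case

For $t\in\mathbb R^n$, let $\operatorname{mid}(t)$ be the average of the $(b+1)$-st smallest and the $(b+1)$-st largest entry. This is the gradient filter of [1].

**Theorem 1.** *Let $d=1$ and $n>3b$. The rule that outputs the zero of $z\mapsto\operatorname{mid}(f_1'(z),\dots,f_n'(z))$ is measurable, valid and truthful. Its output is $x(f_\alpha)$ for some $(\frac1{2\gamma},\gamma)$-admissible $\alpha$, where $\gamma=n-|\mathcal A|-b$.*

*Proof.* The function is continuous, strictly increasing and onto. Its zero $x$ is thus unique and depends continuously on $f$.

The admissibility guarantee is due to [1]; here is a short argument. At least $\gamma$ good derivatives at $x$ are no smaller than the $(b+1)$-st smallest derivative. Some good derivative is no smaller than the $(b+1)$-st largest. Spread weight $\frac12$ evenly over $\gamma$ of the former and add weight $\frac12$ to the latter. This gives an admissible $\alpha^+$ with $f'_{\alpha^+}(x)\ge0$. Symmetrically, some admissible $\alpha^-$ has $f'_{\alpha^-}(x)\le0$. Since $n-|\mathcal A|\le2\gamma$, the segments from $\alpha^\pm$ to the uniform weights on the good agents are admissible. The intermediate value theorem gives $\alpha$.

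For truthfulness we use threshold prices, in the spirit of [17]. Fix $f_{-j}$ and define the nonincreasing function
$$t(z)=\inf\{a\in\mathbb R:\operatorname{mid}(a,f'_{-j}(z))>0\}\in[-\infty,\infty].$$
If the report $f_j$ yields $x$, then $t(z)\le f_j'(z)$ for $z>x$ and $t(z)\ge f_j'(z)$ for $z<x$. Hence $t$ is bounded between any two outputs that agent $j$ can attain. Fix one such output $x_0$, and charge $-\int_{x_0}^yt$ when the output is $y$. Moving the output from $x$ to $y$ then changes the agent's total cost by $\int_x^y(f_j'-t)\ge0$. ∎

## IV. Preliminaries

From now on $d\ge2$.

### A. Notation

We identify $v\in\mathbb R^d$ with the linear function $x\mapsto v\cdot x$. Adding a single function to a tuple means adding it to every entry. For example, if $h\in\mathcal D$ and $g\in(\mathbb R^d)^n$, then $h+g$ is the profile $(h+g_j)_j$.

We write $g_w=\sum_jw_jg_j$ and $\xi\cdot g=(\xi\cdot g_j)_j$. The dot product is bilinear on $\mathbb C^d$. For $s\in\mathbb R^n$ and $u\in\mathbb R^d$, put $s\otimes u=(s_ju)_j$.

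For a function of a tuple, $\partial_{j,\psi}$ is the derivative in the $j$-th entry in direction $\psi$, and $\partial_\psi=\sum_j\partial_{j,\psi}$.

### B. Quasi-Lotteries

**Definition 2.** *A quasi-lottery is a real Schwartz distribution $\nu$ on $\Lambda$, supported in $\Delta$, with $\langle\nu,1\rangle=1$. It is $d$-positive if*
$$\langle\nu,\;w_{j_1}\cdots w_{j_d}\,\chi(g_w)\rangle\ge0\tag{2}$$
*for all indices $j_1,\dots,j_d$ (repetitions allowed), all $g\in(\mathbb R^d)^n$, and all nonnegative $\chi\in C_c^\infty(\mathbb R^d)$.*

Pairings $\langle\cdot,\cdot\rangle$ are always in the variable $w$. Every probability measure on $\Delta$ is $d$-positive. We put $\hat\nu(s)=\langle\nu,e^{\mathrm iw\cdot s}\rangle$, and we write $g_*\nu$ for the image of $\nu$ under $w\mapsto g_w$.

The moments of $g_*\nu$ are polynomials in $g$, and together they determine $\hat\nu$. Hence $\nu$ is determined by the images $g_*\nu$ for $g$ in any set of positive measure.

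**Theorem 2** (Paley–Wiener–Schwartz [18, Thm. 7.3.1])**.** *Let $Z$ be entire on $\mathbb C^n$, with $|Z(s)|\le C\exp(\max_j(-\operatorname{Im}s_j))$. Then $Z(s)=\langle T,e^{\mathrm iw\cdot s}\rangle$ for a unique distribution $T$ on $\mathbb R^n$ supported in $\Delta$.*

### C. John's Equations

Let $N$ be a bounded Borel function on $(\mathbb R^d)^n$. Suppose that $N(g+v)=0$ for large $|v|$, locally uniformly in $g$. For $\xi\in\mathbb C^d$, put
$$N^\xi(g)=\int e^{-\mathrm i\xi\cdot v}N(g+v)\,dv.$$
Call $\xi$ *generic* if $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent.

**Lemma 1.** *Suppose that, in the sense of distributions,*
$$\partial_{j,u}\partial_aN=\partial_{j,a}\partial_uN\qquad\text{for all $j$ and all }u,a\in\mathbb R^d.\tag{3}$$
*Then $N^0$ is a.e. constant, and $F=N^\xi$ satisfies*
$$(\xi\cdot a)\,\partial_{j,u}F=(\xi\cdot u)\,\partial_{j,a}F.\tag{4}$$
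*Any locally bounded solution of (4) is a.e. a function of $\xi\cdot g$ if $\xi$ is real and nonzero. It is a.e. an entire function of $\xi\cdot g$ if $\xi$ is generic.*

*Proof.* We have $\partial_aN^\xi=\mathrm i(\xi\cdot a)N^\xi$, so (3) gives (4).

For $\xi\ne0$, (4) gives $\partial_{j,u}F=0$ whenever $\xi\cdot u=0$. So $F$ factors through $\xi\cdot g$. If $\xi$ is generic, choose real $u,a$ with $\xi\cdot u=1$ and $\xi\cdot a=\mathrm i$. Then (4) is the Cauchy–Riemann system, whose distributional solutions are holomorphic.

Finally, since $d\ge2$, every $u$ is orthogonal to arbitrarily small real vectors $\xi\ne0$. Letting $\xi\to0$ gives $\partial_{j,u}N^0=0$. ∎

## V. The Structure of Truthful Rules

For a fixed profile $f$, the map $w\mapsto x(f_w)$ is smooth near $\Delta$. So the pairing in (5) below is well defined.

**Theorem 3 (main result).** *Let $d\ge2$. A rule on $\mathcal D^n$ is measurable, valid and truthful if and only if there is a $d$-positive quasi-lottery $\nu$ such that*
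$$\int\varphi\,d\mu(f)=\big\langle\nu,\ \varphi(x(f_w))\big\rangle\qquad\text{for all }f\in\mathcal D^n,\ \varphi\in C^\infty(\mathbb R^d).\tag{5}$$
*The quasi-lottery is unique, and every $d$-positive quasi-lottery defines a rule through (5).*

**Corollary 1.** *Let $d\ge2$.*

*(a) If $n\le d+1$, every measurable, valid, truthful rule has the following form: draw $w$ from a fixed probability measure on $\Delta$ and output $x(f_w)$.*

*(b) If $n\ge d+2$, some measurable, valid, truthful rule is not of this form.*

To measure accuracy, let $f_j(x)=\frac12|x-p_j|^2$ with independent $p_j\sim\mathcal N(0,I_d)$. The *effective sample size* $k$ of a rule is defined by $\mathbb E|\text{output}|^2=d/k$.

**Corollary 2.** *Let $d\ge2$, and consider a measurable, valid, truthful rule. Then $1\le k\le n$, and there is a set $\mathcal A$ of $b$ agents with the following property.*

*Let the good agents share any cost $h\in\mathcal D$. Let the agents in $\mathcal A$ report $K|x-y|^2$, for any target $y$. Then for every $\varepsilon>0$,*
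$$\liminf_{K\to\infty}\Pr\big(|\text{output}-y|<\varepsilon\big)\ \ge\ \frac{bk/n}{1+\frac{(b-1)(k-1)}{n-1}}\ \ge\ \frac bn.\tag{6}$$

In particular, no such rule meets the goal of Section III-B with worst-case probability above $1-b/n$, whatever $\beta$ and $\gamma$ are.

For integer $k$, compare the rule that minimizes the total cost of $k$ agents chosen uniformly at random. It is truthful and valid, and its effective sample size is $k$. Its committee contains a Byzantine agent with probability at most $\min\{1,bk/n\}$. This is at most twice the middle term of (6), and equals it when $b=1$ or $k=1$.

## VI. Main Analysis

Sections VI-A to VI-E prove (5) for a given measurable, valid, truthful rule. We first derive John's equations from truthfulness. We solve them on profiles whose entries differ by linear functions, and then transport the solution to all profiles. Section VI-F treats positivity and the converse. Section VI-G proves the corollaries.

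### A. Smoothing the Rule

Let $q(x)=\frac12|x|^2$. Fix $c_0\in(0,1)$ and a finite-dimensional space $E\subset\mathcal B$ such that:

- $E$ contains $q$ and all linear functions;
- $E$ is spanned by functions each of which vanishes on some open ball.

Any finite subset of $\mathcal B$ lies in such a space. Indeed, split each generator $\psi$ as $\chi\psi+(1-\chi)\psi$, where $\chi\in C_c^\infty$ equals one on a ball.

Choose finite-dimensional spaces $E\subset E_1\subset E_2\subset\cdots\subset\mathcal B$ whose union contains a uniformly dense subset of $C_c(\mathbb R^d)$. Let $O_\ell$ consist of the functions in $E_\ell$ that are $c$-strongly convex for some $c>c_0$, and let $O=O_\ell\cap E$. These sets are convex, open in their respective spaces, and invariant under adding linear functions.

Put $\eta_\ell=c_0/(2\ell)$. Let $\rho_\ell$ be a smooth probability density on $E_\ell^n$ supported in $\{\max_j\|e_j\|\le\eta_\ell\}$. For $f\in O_\ell^n$, define
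$$\mu^\ell(f)=\int\mu(f+e)\rho_\ell(e)\,de,\qquad M^\ell_\varphi(f)=\int\varphi\,d\mu^\ell(f).$$
Each $M^\ell_\varphi$ is smooth. If $\varphi$ is bounded, so is each derivative of $M^\ell_\varphi$. By validity, $\mu^\ell(f)$ is supported on
$$\big\{x:\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_j(x)\}_j\big)\le\eta_\ell(1+|x|)\big\}.\tag{7}$$
By strong convexity, these sets are bounded uniformly in $\ell$ and locally uniformly in $f$. They shrink to the Pareto set as $\ell\to\infty$.

**Lemma 2.** *For $\varphi,\psi,\chi\in E_\ell$,*
$$\partial_{j,\psi}M^\ell_\varphi=\partial_{j,\varphi}M^\ell_\psi,\tag{8}$$
$$\partial_{j,\psi}\partial_\chi M^\ell_\varphi=\partial_{j,\chi}\partial_\psi M^\ell_\varphi.\tag{9}$$
*For $\varphi\in E$, we have $M^\ell_\varphi\to M_\varphi$ as distributions on $O^n$.*

*Proof.* Fix $f_{-j}$ and let $U(f_j)=M_{f_j}(f)+\pi_j(f)$. By (1), $U$ is a minimum of affine functions of $f_j$, and
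$$U(f_j+\psi)\le U(f_j)+M_\psi(f)\qquad\text{whenever }f_j+\psi\in\mathcal D.\tag{10}$$
Thus, on every finite-dimensional affine slice, $U$ is concave and its derivative in direction $\psi$ is $M_\psi$ almost everywhere. Distributional derivatives commute. So (8) holds for $M$ on each slice, and by Fubini's theorem on $(E_\ell\cap\mathcal D)^n$. Convolution with $\rho_\ell$ preserves it.

Three applications of (8) give
$$\partial_{j,\psi}\partial_{m,\chi}M^\ell_\varphi=\partial_{j,\psi}\partial_{m,\varphi}M^\ell_\chi=\partial_{m,\varphi}\partial_{j,\chi}M^\ell_\psi=\partial_{j,\chi}\partial_{m,\psi}M^\ell_\varphi.$$
Summing over $m$ gives (9).

Now let $\Theta\in C_c^\infty(O^n)$. Using (10) in both directions gives $|U(f_j+e_j)-U(f_j)|\le C\|e_j\|$. The constant is uniform for $f\in\operatorname{supp}\Theta$ and for perturbations of all entries of norm at most $c_0/2$. Remove the perturbations one agent at a time, integrating by parts in that agent's variable. This yields
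$$\Big|\int\Theta(f)\big(M_\varphi(f+e)-M_\varphi(f)\big)\,df\Big|\le C\sum_j\|\partial_{j,\varphi}\Theta\|_{L^1}\|e_j\|.$$
Averaging over $e$ proves the convergence. ∎

### B. Random Points of a Convex Hull

**Proposition 1.** *Let $\kappa(g)$, $g\in(\mathbb R^d)^n$, be a Borel family of probability measures, with $\kappa(g)$ supported on $\operatorname{conv}g$ for a.e. $g$. Suppose that $g\mapsto\int\varphi\,d\kappa(g)$ satisfies (3) for every $\varphi\in C_c(\mathbb R^d)$. Then there is a quasi-lottery $\nu$ with $\kappa(g)=g_*\nu$ for a.e. $g$.*

*Proof.* After a change on a null set, the support condition holds for all $g$. Let $\Gamma_g$ be the image of the measure $\kappa(g+v)(dy)\,dv$ under $(y,v)\mapsto(y,z)$, where $z=y-v$. Then $z\in\operatorname{conv}g$ almost everywhere. For $\varphi\in C_c$, a multi-index $\alpha$ and $\xi\in\mathbb C^d$, put
$$m_\alpha(\varphi;g)=\int\varphi(y)z^\alpha\,d\Gamma_g,\qquad Q_r(\varphi,\xi;g)=\int\varphi(y)(\xi\cdot z)^r\,d\Gamma_g.$$

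*Step 1: the moments are polynomials.* By Lemma 1, $Q_0$ is a.e. constant in $g$. Letting $g\to0$ shows that the constant is $\int\varphi$. Applying this to $|\varphi|$ gives, for a.e. $g$,
$$|Q_r(\varphi,\xi;g)|\le\|\varphi\|_{L^1}\max_j|\xi\cdot g_j|^r.\tag{11}$$

Next apply Lemma 1 with frequency $t\xi$ and test function $\varphi(y)e^{\mathrm it\xi\cdot y}$, for $t\ne0$. It shows that $\int\varphi(y)e^{\mathrm it\xi\cdot z}\,d\Gamma_g$ satisfies (4). Expanding in $t$, we see that each $Q_r$ satisfies (4).

For generic $\xi$, therefore, $Q_r$ is a.e. an entire function of $\xi\cdot g$. By (11) and Liouville's theorem, this function is a homogeneous polynomial $A_r(\varphi,\xi;\cdot)$ of degree $r$.

Generic vectors form a dense open set, and $Q_r$ is a form of degree $r$ in $\xi$. Hence each $m_\alpha(\varphi;\cdot)$ agrees a.e. with a homogeneous polynomial of degree $|\alpha|$. From now on $m_\alpha$ and $Q_r$ denote these polynomials. They are linear in $\varphi$, and they satisfy (11) everywhere.

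*Step 2: independence of $\xi$.* Fix $s\in\mathbb R^n$ and a real vector $u\ne0$. By (11), the form $\xi\mapsto Q_r(\varphi,\xi;s\otimes u)$ is bounded by $C|\xi\cdot u|^r$. It is therefore a constant multiple of $(\xi\cdot u)^r$. For generic $\xi$ it also equals $(\xi\cdot u)^rA_r(\varphi,\xi;s)$. So $A_r$ does not depend on $\xi$, and
$$Q_r(\varphi,\xi;g)=A_r(\varphi;\xi\cdot g),\qquad m_\alpha(\varphi;s\otimes u)=u^\alpha A_{|\alpha|}(\varphi;s).\tag{12}$$

*Step 3: independence of position.* Fix $s\in\mathbb R^n$ and $r\ge1$. By (11), there is a bounded function $\sigma$ with $A_r(\varphi;s)=\int\varphi\sigma$ for all $\varphi$.

Let $\theta\in C_c^\infty(\mathbb R^d)$. Each $\kappa(g+v)$ has mass one, so Taylor's formula gives, for a.e. small $g$,
$$\int\theta=\int\theta(y-z)\,d\Gamma_g=\sum_{|\alpha|\le r}\frac{(-1)^{|\alpha|}}{\alpha!}\,m_\alpha(\partial^\alpha\theta;g)+O(|g|^{r+1}).$$
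The homogeneous part of degree $r$ must vanish identically. Evaluating it at $g=s\otimes u$ and using (12), we get $\int\sigma\,(u\cdot\nabla)^r\theta=0$ for all $u$ and $\theta$.

Thus $\sigma$ is a polynomial. Being bounded, it is constant. So $A_r(\varphi;s)=A_r(s)\int\varphi$ for a form $A_r$ of degree $r$, with $A_0=1$.

*Step 4: construction of $\nu$.* Take $\xi=(1,\mathrm i,0,\dots,0)$ in (11). This gives $|A_r(s)|\le\max_j|s_j|^r$ on $\mathbb C^n$. Hence $Z(s)=\sum_r\mathrm i^rA_r(s)/r!$ is entire.

Using a countable dense family of test functions, we obtain, for a.e. $g$ and all $\varphi$ and $\xi$,
$$\int\varphi(y)e^{\mathrm i\xi\cdot z}\,d\Gamma_g=Z(\xi\cdot g)\int\varphi.\tag{13}$$
Since $z\in\operatorname{conv}g$, taking $\varphi\ge0$ gives $|Z(s)|\le\exp(\max_j(-\operatorname{Im}s_j))$. By Theorem 2, $Z=\hat\nu$ for a distribution $\nu$ supported in $\Delta$. It has real moments and mass one.

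Translating all the $g_j$ by one vector translates $z$ by that vector. So $Z(s+t\mathbf 1)=e^{\mathrm it}Z(s)$, which means $(\sum_jw_j-1)\nu=0$. Therefore $\nu$ is a distribution on $\Lambda$.

Finally, (13) says that $\Gamma_g=dy\otimes g_*\nu$. In the coordinates $(v,z)$ this is $dv\otimes g_*\nu$. Hence $\kappa(g+v)=(g+v)_*\nu$ for a.e. $(g,v)$. ∎

### C. Costs That Differ by Linear Functions

The profiles $h+g$ form a null subset of $O^n$. We therefore take a separate limit of the smoothed rules on this subset.

**Lemma 3.** *After passing to a subsequence, there is a quasi-lottery $\nu$ such that, for all $\varphi\in C_c^\infty$,*
$$M^\ell_\varphi(h+g)\longrightarrow\big\langle\nu,\varphi(x(h+g_w))\big\rangle$$
*as distributions in $(h,g)\in O\times(\mathbb R^d)^n$.*

*Proof.* The sets (7) are locally uniformly bounded. So a subsequence of the measures $\mu^\ell(h+g)(dx)\,dh\,dg$ converges vaguely to a measure $\kappa(h,g)(dx)\,dh\,dg$, where the $\kappa(h,g)$ are probability measures. By (7), for a.e. $(h,g)$, the measure $\kappa(h,g)$ is supported on $\{x:-\nabla h(x)\in\operatorname{conv}g\}$.

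By (9) and density, $\int\varphi\,d\kappa(h,g)$ satisfies (3) in $g$ for all $\varphi\in C_c$. Countably many test functions suffice, so this also holds for a.e. fixed $h$. Apply Proposition 1 to the image of $\kappa(h,g)$ under the diffeomorphism $-\nabla h$. This gives quasi-lotteries $\nu_h$ with
$$(-\nabla h)_*\kappa(h,g)=g_*\nu_h\qquad\text{for a.e. }(h,g).\tag{14}$$
By (14), each moment of $\nu_h$ is a bounded measurable function of $h$. We must show that these functions are a.e. constant.

Let $\psi\in E$ vanish on an open ball $V$. Consider the open set
$$\Omega=\{(h,g):-\operatorname{conv}g\subset\nabla h(V)\}.$$
On $\Omega$, the Pareto set of $h+g$ lies in $V$. Fix a compact subset of $\Omega$. By (7), for large $\ell$, the function $M^\ell_\psi$ vanishes on a neighborhood in $O_\ell^n$ of the corresponding profiles. There (8) gives
$$\partial_\psi M^\ell_\varphi=\partial_\varphi M^\ell_\psi=0\qquad(\varphi\in E_\ell).$$
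In the limit, $\kappa$ has zero derivative on $\Omega$ when $h$ moves in direction $\psi$.

Adding $t\psi$ to $h$ does not change $\nabla h$ on $V$. So it preserves membership in $\Omega$, as long as $h+t\psi\in O$. Fix $t$. By (14), for a.e. $h$ with $h,h+t\psi\in O$, we get $g_*\nu_{h+t\psi}=g_*\nu_h$ for a.e. $g$ in a nonempty open set. Hence $\nu_{h+t\psi}=\nu_h$.

Such functions $\psi$ span $E$, and $O$ is connected. So $\nu_h$ is a.e. equal to a single $\nu$, and (14) gives the claim. ∎

### D. Transport to General Profiles

Fix a nonnegative $\varphi\in E\cap C_c^\infty$ and a real vector $\xi\ne0$. Put $u=\xi/|\xi|^2$. For $f\in O^n$ and $s\in\mathbb R^n$, define
$$F^\ell(f)=\int e^{-\mathrm i\xi\cdot v}M^\ell_\varphi(f+v)\,dv,\qquad G^\ell(f,s)=F^\ell(f+s\otimes u).$$
By (7),
$$M^\ell_\varphi(f+g+v)\ne0\quad\Longrightarrow\quad\operatorname{dist}(-v,\operatorname{conv}g)\le C,\tag{15}$$
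where $C$ is uniform in $\ell$ and $g$, and locally uniform in $f$.

Lemma 1 thus applies to $N(g)=M^\ell_\varphi(f+g)$. It gives $F^\ell(f+g)=G^\ell(f,\xi\cdot g)$, and also
$$\int M^\ell_\varphi(f+g+v)\,dv=\int M^\ell_\varphi(f+v)\,dv\le C'.\tag{16}$$
Since $\varphi\ge0$, we get $|G^\ell(f,s)|\le C'$, uniformly in $s$ and $\ell$, and locally uniformly in $f$.

Let $T^\ell_f$ be the tempered distribution on $\mathbb R^n$ whose Fourier transform is $G^\ell(f,\cdot)$, with the sign convention of Theorem 2.

**Lemma 4.** *The distribution $T^\ell_f$ is supported in $\Delta$. Moreover, let $\theta\in C_c^\infty(E)$ satisfy $f+e\in O^n$ for all $e\in\operatorname{supp}\theta$. Then*
$$\int_E\theta(e)F^\ell(f+e)\,de=\int_O\big\langle T^\ell_{(h,\dots,h)},\ \theta(h-f_w)\big\rangle\,dh.\tag{17}$$

*Proof.* We drop the index $\ell$. Choose a real unit vector $u'\perp\xi$, and put $\xi_\varepsilon=\xi+\mathrm i\varepsilon u'$ for $\varepsilon>0$. By Lemma 1,
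$$Z_\varepsilon(s)=N^{\xi_\varepsilon}\big(\operatorname{Re}s\otimes u+\varepsilon^{-1}\operatorname{Im}s\otimes u'\big)$$
is entire in $s\in\mathbb C^n$. Since $|e^{-\mathrm i\xi_\varepsilon\cdot v}|=e^{\varepsilon u'\cdot v}$, (15) and (16) give
$$|Z_\varepsilon(s)|\le C'\exp\big(C\varepsilon+\max_j(-\operatorname{Im}s_j)\big).$$
By Theorem 2, $Z_\varepsilon$ is the transform of a distribution supported in $\Delta$. On $\mathbb R^n$ it converges boundedly to $G(f,\cdot)$ as $\varepsilon\to0$. So $T_f$ is supported in $\Delta$.

Next, take $\chi=u$ in (9) and use $\partial_uF=\mathrm iF$. This gives $\mathrm i\,\partial_{j,\psi}G=\partial_\psi\,\partial G/\partial s_j$, or equivalently
$$\partial_{j,\psi}T_f=w_j\,\partial_\psi T_f\qquad(\psi\in E).\tag{18}$$
By (15), every derivative of $G$ in $f$ grows at most polynomially in $s$. So pairings of $T_f$ with smooth functions depend smoothly on $f$.

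For $0\le t\le1$, put
$$I(t)=\int\big\langle T_{tf+h},\ \theta\big(h-(1-t)f_w\big)\big\rangle\,dh.$$
The integrand vanishes unless $h\in(1-t)\operatorname{conv}\{f_j\}_j+\operatorname{supp}\theta$. On this compact set, $tf+h\in O^n$ by convexity. Differentiating and using (18),
$$I'(t)=\sum_j\int\Big[\big\langle\partial_{f_j}T,\ w_j\theta\big\rangle+\big\langle T,\ w_j\,\partial_{f_j}\theta\big\rangle\Big]\,dh.$$
The $j$-th integrand is the derivative, in direction $f_j$, of the compactly supported function $h\mapsto\langle T,w_j\theta\rangle$. So $I'(t)=0$. The two sides of (17) are $I(1)$ and $I(0)$. ∎

### E. Proof of the Representation

Keep $\varphi$ and $\xi$ as in Section VI-D, and take $\nu$ from Lemma 3. Put
$$M^\nu_\varphi(f)=\langle\nu,\varphi(x(f_w))\rangle,\qquad J(h)=\int e^{-\mathrm i\xi\cdot v}\varphi(x(h+v))\,dv.$$
Define $F$ and $F^\nu$ from $M_\varphi$ and $M^\nu_\varphi$ as $F^\ell$ was defined from $M^\ell_\varphi$. Then
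$$F^\nu(f)=\langle\nu,J(f_w)\rangle,\qquad F^\nu(h+g)=J(h)\,\hat\nu(\xi\cdot g).\tag{19}$$

*Equality almost everywhere.* By Lemma 3 and (19), the functions $G^\ell((h,\dots,h),s)$ converge to $J(h)\hat\nu(s)$ as distributions in $(h,s)$. They are bounded uniformly in $s$ and $\ell$, locally in $h$.

In the right side of (17), insert a cutoff in $w$ that equals one near $\Delta$ and is supported close to $\Delta$. That side then integrates $G^\ell$ against a fixed kernel, which is Schwartz in $s$ and compactly supported in $h\in O$. We may therefore pass to the limit:
$$\lim_\ell\int\theta(e)F^\ell(f+e)\,de=\Big\langle\nu,\int\theta(h-f_w)J(h)\,dh\Big\rangle=\int\theta(e)F^\nu(f+e)\,de.$$
By Lemma 2, the locally uniformly bounded functions $F^\ell$ also converge to $F$ as distributions on $O^n$. Integrate against a test function of $f$, and let $\theta$ tend to the point mass at $0$. This gives $F=F^\nu$ a.e., for every real $\xi\ne0$.

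For $\Theta\in C_c^\infty(O^n)$, the function
$$v\mapsto\int\Theta(f)\,(M_\varphi-M^\nu_\varphi)(f+v)\,df$$
is continuous and compactly supported. Its Fourier transform vanishes away from the origin, so the function is zero. Hence $M_\varphi=M^\nu_\varphi$ a.e. on $O^n$.

*Equality everywhere.* Suppose that, for some fixed $f_{-j}$, equality holds for a.e. $f_j\in O$. The concave function $U$ in (10) then has the continuous distributional derivative $M^\nu_\varphi$ in direction $\varphi$. So $U$ is differentiable in that direction at every point. Now (10) forces $M_\varphi=M^\nu_\varphi$ for all $f_j\in O$.

By Fubini's theorem and induction on $j$, equality therefore holds for all $(f_1,\dots,f_j)$ and a.e. choice of the remaining entries. At $j=n$, it holds on all of $O^n$.

*Independence of the choices.* Fix once a nonzero, nonnegative $\varphi_0\in C_c^\infty$, and include it in every space $E$ that we use. For $\varphi=\varphi_0$ and small $\xi\ne0$, we have $J(q)\ne0$. By (19),
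$$\hat\nu(\xi\cdot g)=F(q+g)/J(q).$$
The right side depends only on the rule. So $\nu$ does not depend on $E$, on $c_0$, or on the smoothing. The same formula proves uniqueness.

Every profile and every nonnegative $\varphi\in C_c^\infty$ is covered by some choice of $E$ and $c_0$. Linearity and a cutoff now give (5).

### F. Positivity and the Converse

*Necessity of $d$-positivity.* Let $f_j(x)=g_j\cdot x+\frac12x^\top H_jx$ with $H_j\succ0$, and put $H_w=\sum_jw_jH_j$. Take nonnegative $\chi,\varphi\in C_c^\infty$. By (5) and the substitution $v=g_w+H_wx$,
$$0\le\int\chi(v)M_\varphi(f-v)\,dv=\int\varphi(x)\,\big\langle\nu,\ \det H_w\;\chi(g_w+H_wx)\big\rangle\,dx.$$
Concentrating $\varphi$ at $0$ gives $\langle\nu,\det H_w\,\chi(g_w)\rangle\ge0$. By continuity, this also holds for positive semidefinite $H_j$. Choose them so that $H_w=\operatorname{diag}(w_{j_1},\dots,w_{j_d})$. This is (2).

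*Sufficiency.* Let $\nu$ be a $d$-positive quasi-lottery. Fix $f\in\mathcal D^n$ and write $H_w(x)=\nabla^2f_w(x)$. Let $\chi_\varepsilon\ge0$ be a compactly supported smooth approximate identity on $\mathbb R^d$. For any smooth $\Psi(w,x)$, the substitution $v=\nabla f_w(x)$ gives
$$\big\langle\nu,\Psi(w,x(f_w))\big\rangle=\lim_{\varepsilon\to0}\int\big\langle\nu,\ \Psi(w,x)\det H_w(x)\,\chi_\varepsilon(\nabla f_w(x))\big\rangle\,dx.\tag{20}$$
The limit is justified because, after the substitution, the integrals converge together with all their derivatives in $w$ near $\Delta$.

By (2), the left side of (20) is nonnegative whenever, for each $x$, the function $w\mapsto\Psi(w,x)\det H_w(x)$ is a form of degree $d$ with nonnegative coefficients. We use this twice.

First, write each Hessian as a sum of matrices $aa^\top$. The Cauchy–Binet formula shows that $\det H_w(x)$ has nonnegative coefficients. Taking $\Psi=\varphi(x)\ge0$, we see that (5) defines a nonnegative distribution of mass one, hence a probability measure. It is supported on the Pareto set. It is also weakly continuous in $f$ on finite-dimensional families. So (5) defines a measurable, valid rule.

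Second, implicit differentiation of $\nabla f_w(x)=0$ gives
$$\partial_{j,\psi}M_\varphi(f)=-\big\langle\nu,\ w_j\,(\nabla\varphi^\top H_w^{-1}\nabla\psi)(x(f_w))\big\rangle.$$
This is symmetric in $\varphi$ and $\psi$. For any vector $a$,
$$w_j\,(a^\top H_w^{-1}a)\det H_w=w_j\,\frac{d}{dt}\Big|_{t=0}\det(H_w+taa^\top)$$
is again a form of degree $d$ with nonnegative coefficients. So (20) gives $\partial_{j,\psi}M_\psi\le0$.

Thus, on each finite-dimensional family of reports of agent $j$, the functional $\psi\mapsto M_\psi(f)$ is the differential of a concave function. When normalized to vanish at $q$, that function is
$$U(f_j)=\int_0^1M_{f_j-q}\big(q+t(f_j-q),f_{-j}\big)\,dt.$$
Charge $\pi_j(f)=U(f_j)-M_{f_j}(f)$. An agent with cost $f_j$ that reports $\tilde f_j$ then incurs
$$U(\tilde f_j)+M_{f_j-\tilde f_j}(\tilde f_j,f_{-j})\ge U(f_j),$$
with equality for the honest report. This is (1), and Theorem 3 is proved. ∎

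### G. Proofs of the Corollaries

*Proof of Corollary 1.* (a) Summing (2) over all indices gives $g_*\nu\ge0$. If $n\le d+1$, choose $g_1,\dots,g_n$ affinely independent. Then $w\mapsto g_w$ embeds $\Lambda$ in $\mathbb R^d$, so $\nu\ge0$.

(b) Let $B\subset B'$ be the balls in $\Lambda$ centered at $\frac1n\mathbf 1$, of radii $\delta=\frac14(2n)^{-d-1}$ and $\frac1{2n}$. The density $\mathbf 1_\Delta-2\cdot\mathbf 1_B$ has positive integral. Normalize it to obtain a quasi-lottery $\nu$.

A line that meets $B$ meets $B'$ in a segment of length at least $\frac1{2n}$, on which every monomial of degree $d$ is at least $(2n)^{-d}$. The line meets $B$ in a segment of length at most $2\delta$, on which the monomial is at most one. So the monomial times the density has integral at least $(2n)^{-d-1}-4\delta=0$ along this line. Along lines that miss $B$, the integral is clearly nonnegative.

Since $\dim\Lambda=n-1>d$, the map $w\mapsto g_w$ is constant along some direction in $\Lambda$. Integrating first in that direction proves (2). By Theorem 3, $\nu$ defines a measurable, valid, truthful rule. As $\nu$ is negative on $B$, uniqueness shows that no probability measure represents this rule. ∎

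*Proof of Corollary 2.* For a set $\mathcal A$ of agents, put $w(\mathcal A)=\sum_{j\in\mathcal A}w_j$. Let these agents report $\frac12|x-u|^2$ with $u\ne0$, and let the others report $q$. Then $x(f_w)=w(\mathcal A)u$. By (5), the image of $\nu$ under $w\mapsto w(\mathcal A)$ is therefore the law of a random variable $\tau_{\mathcal A}\in[0,1]$.

Again by (5), $1/k=\langle\nu,\sum_jw_j^2\rangle=\sum_j\mathbb E\tau_{\{j\}}^2$. Since $\sum_j\mathbb E\tau_{\{j\}}=1$, this quantity lies in $[1/n,1]$.

Choose $\mathcal A$ uniformly among the sets of size $b$. Then
$$\mathbb E\tau_{\mathcal A}=\frac bn,\qquad\mathbb E\tau_{\mathcal A}^2=\frac b{nk}+\frac{b(b-1)}{n(n-1)}\Big(1-\frac1k\Big).$$
By the Cauchy–Schwarz inequality, $\Pr(\tau_{\mathcal A}>0)\ge(\mathbb E\tau_{\mathcal A})^2/\mathbb E\tau_{\mathcal A}^2$. This ratio is the middle term of (6). It is at least $b/n$, because $\tau_{\mathcal A}^2\le\tau_{\mathcal A}$. Fix a set $\mathcal A$ for which $\Pr(\tau_{\mathcal A}>0)$ is at least this ratio.

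On the profile in the corollary, $x(f_w)$ depends only on $w(\mathcal A)$. So the output has the law of the minimizer of $(1-\tau_{\mathcal A})h+\tau_{\mathcal A}K|x-y|^2$. Whenever $\tau_{\mathcal A}>0$, this minimizer tends to $y$ as $K\to\infty$. Fatou's lemma gives (6). ∎

## VII. Discussion

Resilience in the sense of [1] requires convex coefficients that react to the reports. In one dimension, this is compatible with honest reporting. In two or more dimensions, for measurable valid rules on $\mathcal D^n$, truthfulness fixes the generalized law of the coefficients in advance.

When $n\ge d+2$, randomization does produce rules that are not lotteries over weighted sums. Even so, at a given integer effective sample size, their worst-case failure probability is at least half that of a random committee.

Open problems:

- We assumed validity with probability one. Does (5) still hold if the output is only required to be optimal when all agents report the same cost?
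- Our costs are defined on all of $\mathbb R^d$, and the proof adds arbitrarily large linear functions to them. It does not cover a compact constraint set with a fixed gradient bound, which [1] allows.
- For $n\ge d+2$, what are the extreme points of the set of $d$-positive quasi-lotteries, and can the corresponding rules be sampled efficiently?
- For $b\ge2$ and $1<k<n$, does negative mass ever reduce the failure probability below that of a random committee?
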